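\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\DeclareMathOperator{\sign}{sign}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Gradient Flow trained Shallow Neural Networks in $1d$ Approximate Jumps at Half the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximation guarantees for networks trained by gradient flow typically have lower rates than those for hand-picked weights. Their proofs follow the flow only while it resembles its linearization. This leaves open whether a long nonlinear phase of training closes the gap by moving breakpoints to the singularities of the target.

We show that it does not, for the shallow $1d$ ReLU network with trained biases studied by Gentile and Welper. For every piecewise constant target with a jump, the best network of width $m$ has error $m^{-1/4}$. Gradient flow reaches the error $m^{-1/8}$ and, up to logarithms, never improves on it. The largest displacement of a breakpoint is $m^{-1/4}$, again up to logarithms. Both exponents of the flow agree with the published experiments for the step function. The proof rests on a monotonicity law for the distances between neighboring breakpoints.
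\end{abstract}

\section{Introduction}

For a network $f_\theta$ and a target function $g$, there are two errors of interest,
\begin{equation} \label{eq:two-errors}
  \inf_\theta \|f_\theta - g\| \qquad\text{and}\qquad \inf_{t \ge 0} \|f_{\theta(t)} - g\|.
\end{equation}
The first uses the best weights, the second the weights $\theta(t)$ that gradient flow finds from a random initial value. Gentile and Welper \cite{GW} bound the second error for a shallow ReLU network of width $m$ in one dimension, with fixed outer weights and trained biases. For targets of Sobolev smoothness $s<1/2$, they obtain the rate $\frac{s}{4}\frac{1-s}{2-s} < \frac{1}{24}$.

Their argument uses the \emph{neural tangent kernel (NTK)} \cite{JGH} and follows the flow for a limited time. What happens afterwards could be much better, because the biases are the breakpoints of a linear spline and may travel to the singularities of $g$. The experiments in \cite{GW} give a mixed picture. The final breakpoint histograms look adaptive, but the error for the step function decays only with order about $0.12$.

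This paper determines both errors in \eqref{eq:two-errors}, the second up to a logarithmic factor, for the step function and for every other piecewise constant target with a jump. The rates are $1/4$ and $1/8$. The lower bound holds for each fixed target, for all large widths and for unlimited training time. It is not tied to the NTK scaling: training halves the rate for every output scaling $m^{-\alpha}$ with $1/3<\alpha<1$.

Section \ref{sec:main} states the main result, Theorem \ref{th:short}, and the deterministic Theorem \ref{th:abstract} behind it. Section \ref{sec:experiments} compares the exponents with experiments. The two theorems are proved in Sections \ref{sec:proof-abstract} and \ref{sec:proof-main}, using some standard facts collected in Section \ref{sec:auxiliary}.

\paragraph{Literature Review}

\begin{itemize}
  \item \emph{Approximation and Optimization:} The closest work is \cite{GW}. It is extended to deep networks in \cite{W23} and to gradient descent in \cite{W24}, with unchanged rate in $1d$. Bias training for continuous increasing targets is analyzed in \cite{IJR}. All of these results are upper bounds. Adaptivity is known in modified settings: for piecewise constant targets with sigmoidal activations and fast training of the outer layer \cite{MB}, and for local minimizers of a modified mean field loss \cite{W26}. Kernel and adaptive regimes for finitely many samples are compared in \cite{Wil}.

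  \item \emph{Failure of Training:} Shallow $1d$ networks have unfavorable critical points \cite{W24b}, but this alone does not say whether training finds them. Trajectories that do get stuck are given in \cite{HS}, where all biases start at zero, and in \cite{BF} for small initializations. Slow learning of high frequencies is studied in \cite{ZZZZ}. Our explanation shares with \cite{HS} the idea that breakpoints move too little. Here, however, the trained error tends to zero and the question is its rate.

  \item \emph{Particle Systems:} Wide networks are interacting particle systems; see \cite{CCCF} for recent local convergence rates at infinite width. Ours has two species that move in opposite directions, like dislocations in the Groma--Balogh model. That model satisfies an entropy inequality \cite{CEMR,IJM}, and Lemma \ref{lemma:gaps} can be read as a counterpart that holds for each single gap between particles. The comparison argument for the upper bound is of a standard type, see e.g.\ \cite{JT}.
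\end{itemize}

\section{Problem Setup and Main Result}
\label{sec:main}

\subsection{Notations}

We write $\|\cdot\|$ for the $L_2$ norm and $\sigma(x) = x_+ = \max\{x,0\}$. The constants $c$, $C$ and those hidden in $\lesssim$, $\gtrsim$, $\sim$ never depend on the width or the time. In Section \ref{sec:proof-abstract} they depend only on the number $\Gamma$ of Theorem \ref{th:abstract}. Elsewhere they may depend on the target $g$ and the exponent $\alpha$.

\subsection{Shallow Neural Network}

\paragraph{The Neural Network}

As in \cite{GW}, we use the network
\begin{equation} \label{eq:nn}
  f_\theta(x) = \lambda \sum_{r=1}^m a_r \sigma(x-\theta_r), \qquad x \in [-1,1],
\end{equation}
with $\lambda = m^{-1/2}$. The signs $a_r$ are uniform on $\{-1,1\}$ and remain fixed. The initial biases $\theta_r(0)$ are uniform on $[-1,1]$. All these variables are independent.

\paragraph{Gradient Flow}

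With the residual $\kappa = f_\theta - g$, the gradient flow of the loss $\frac12\|\kappa\|^2$ is
\begin{equation} \label{eq:flow}
  \dot\theta_r = \lambda a_r \int_{-1}^1 \kappa(x) \one_{x>\theta_r} \, dx.
\end{equation}
A bias can leave the domain through $-1$, but not through $+1$. We write $\bar\theta_r$ for its projection onto $[-1,1]$.

\paragraph{Targets}

A \emph{jump function} is a non-constant, piecewise constant function with finitely many pieces. The step $\one_{x>0}$ is one of the three test problems in \cite{GW}.

\paragraph{Main Result}

\begin{theorem}[Special case of Theorem \ref{th:full}] \label{th:short}
Let $g$ be a jump function and $m$ be sufficiently large. With probability at least $1-3m^{-2}$, the best biases achieve
\[
  \inf_\theta \|f_\theta - g\| \sim m^{-1/4},
\]
whereas for all $t \ge \sqrt m$ the gradient flow \eqref{eq:flow} satisfies
\begin{gather*}
  m^{-1/8} (\log m)^{-112} \lesssim \|f_{\theta(t)} - g\| \lesssim m^{-1/8},
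  \\
  m^{-1/4} \lesssim \|\bar\theta(t) - \theta(0)\|_\infty \lesssim m^{-1/4} (\log m)^{224}.
\end{gather*}
The two bounds that contain a logarithm hold for all $t \ge 0$.
\end{theorem}

The powers of the logarithm are not optimized, so the lower bound is an asymptotic statement. We note three consequences.

First, for jump functions the rate in \cite[Corollary 2.2]{GW} can be raised from below $1/24$ to $1/8$, and no further. The same ceiling applies to any guarantee for a smoothness class that contains a jump function. This includes the Besov spaces of free knot approximation.

Second, the breakpoints do not adapt. Their distribution converges to the uniform one as $m \to \infty$, uniformly in time. In contrast, the optimal network constructed below places a fixed fraction of its breakpoints within distance $Cm^{-1/2}$ of each jump.

Third, the nonlinearity is harmful here. The network linearized at $\theta(0)$ ranges over $f_{\theta(0)}$ plus all linear combinations of the steps $\one_{x>\theta_r(0)}$, and its gradient flow converges to the best such function. With high probability the initial biases have mesh size $\lesssim \log m/m$ and $|f_{\theta(0)}'| \lesssim \sqrt{\log m}$, so this limit has error $\lesssim \sqrt{\log m/m}$.

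\subsection{Abstract Result}

The lower bound comes from a deterministic statement in rescaled units. Let $\xi_0 < \dots < \xi_n$ and $\Omega = [\xi_0,\xi_n]$. We call the points $\xi_i$ \emph{edges} and the open intervals between them \emph{pieces}. Let $g$ be constant on each piece. For $M \in \mathbb N$, define $\mu = |\Omega|/M$ and the grid $z_k = \xi_0 + (k-\frac12)\mu$, $k=1,\dots,M$.

Given breakpoints $x_1 \le \dots \le x_M \le \xi_n$ and $y_1 \le \dots \le y_M \le \xi_n$, set
\[
  f(z) = \mu \sum_{k=1}^M [\sigma(z-x_k) - \sigma(z-y_k)], \quad
  \kappa = (f-g)\one_\Omega, \quad
  U(z) = \int_z^\infty \kappa,
\]
and let them evolve by
\begin{equation} \label{eq:particles}
  \dot x_k = U(x_k), \qquad \dot y_k = -U(y_k).
\end{equation}
With a bar for the projection onto $\Omega$, their distance to the grid is
\[
  \rho(t) = \max_k \max\{|\bar x_k(t) - z_k|, \, |\bar y_k(t) - z_k|\}.
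\]

\begin{theorem} \label{th:abstract}
For every $\Gamma \ge 1$ there is a $\gamma \in (0,1)$ with the following property. Let $\eps \ge \mu$ and $B \ge 1$ satisfy $\eps^{1/448} B \le \gamma$, and assume:
\begin{enumerate}
  \item Every piece has length at least $20$. At every interior edge, $g$ jumps by at least $\eps/\Gamma$ in absolute value.
  \item At time $0$, we have
  \[
    \|\kappa\|^2 \le \Gamma \eps^{5/2}, \qquad \rho \le \Gamma\eps^{1/2}, \qquad \mu\sum_k (y_k-x_k)^2 \le \Gamma\eps^{3/2}.
  \]
  \item At time $0$, whenever $x_k,y_k,x_{k+1},y_{k+1}$ lie in one piece at distance at least $\eps^{1/16}$ from its ends,
  \[
    (x_{k+1}-x_k)(y_{k+1}-y_k) \ge e^{-B}|\Omega|^2.
  \]
\end{enumerate}
Then $\rho(t) < 1$ for all $t \ge 0$.
\end{theorem}

In the application $B \sim \log m$, which is the only source of the logarithms in Theorem \ref{th:short}. We do not know whether they can be removed. The proof uses that $g$ is constant between its jumps and that the outer weights are fixed. It does not cover the other test problems of \cite{GW}.

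\subsection{Overview of the Proof}

\paragraph{The Initial Phase}

Comparison with a hand-made network shows that by time $\sqrt m$ the flow has resolved each jump to width $m^{-1/4}$. This is the upper bound. A sharper transition needs a steeper slope, and hence breakpoints from farther away. We have to show that these never arrive. The smallness of the loss does not suffice, because slow motion over a long time dissipates arbitrarily little.

\paragraph{Pairs and Gaps}

We pair the $k$th breakpoint $x_k$ of positive sign with the $k$th breakpoint $y_k$ of negative sign. Inside a piece, the product $(x_{k+1}-x_k)(y_{k+1}-y_k)$ never decreases. Since it is bounded, its logarithmic derivative is integrable over all times. This controls the variation of $f$.

\paragraph{Edges}

A second quantity, $\sum_k (y_k-x_k)^2$, also decreases, except for boundary terms at the ends of a piece. Next to a jump there is a heavy cluster of breakpoints that form the corner of the ramp. Moving it is expensive, so $U$ is small there, and this controls the boundary terms.

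\paragraph{Motion of the Pairs}

Together, the two quantities show that a typical pair hardly moves before its neighbor has reached an edge. The remaining danger is that an edge absorbs the pairs one at a time. But then an empty interval opens in front of the next pair, and we show that the pair cannot cross it.

\section{Numerical Experiments}
\label{sec:experiments}

The following orders for the step function with fixed $a_r$ are taken from \cite[Tables 1 and 2]{GW}. The last column is the exponent from Theorem \ref{th:short}.

\begin{center}
\small
\begin{tabular}{l|cccccccc|c}
  \toprule
  $m$ & 18 & 32 & 56 & 100 & 178 & 316 & 562 & 1000 & Theory \\
  \midrule
  Error & .16 & .18 & .13 & .12 & .11 & .14 & .11 & .13 & $1/8$ \\
  Bias change & .11 & .11 & .20 & .28 & .29 & .25 & .31 & .25 & $1/4$ \\
  \bottomrule
\end{tabular}
\end{center}

These experiments use Adam, finitely many samples and moderate widths, so the theorem does not apply to them literally. The agreement nevertheless suggests that the observed orders are not caused by stopping the training too early.

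\section{Proof of Theorem \ref{th:abstract}}
\label{sec:proof-abstract}

The proof has the following steps.
\begin{enumerate}
  \item Sections \ref{sec:gaps} and \ref{sec:apriori}: The monotonicity of the gap products and first consequences.
  \item Section \ref{sec:edges}: Bounds for the boundary terms at the edges.
  \item Section \ref{sec:motion}: The second monotone quantity and the motion of the pairs.
  \item Section \ref{sec:absorption}: The edges absorb only nearby pairs.
  \item Section \ref{sec:combine}: Conclusion.
\end{enumerate}

\subsection{Pairs and Gaps}
\label{sec:gaps}

The right hand side of \eqref{eq:particles} is locally Lipschitz and
\begin{equation} \label{eq:energy}
  \frac{d}{dt} \frac12 \|\kappa\|^2 = -G, \qquad G := \mu \sum_k [U(x_k)^2 + U(y_k)^2].
\end{equation}
Hence the solution exists for all times. Breakpoints of equal sign solve the same scalar equation, so their order is preserved and distinct ones never meet. None crosses $\xi_n$, where $U=0$. Time derivatives are understood almost everywhere.

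We use two symmetries. One exchanges $x_k$ with $y_k$ and changes the signs of $f$, $g$, $\kappa$ and $U$. The other is the reflection $z \to -z$, which reverses the indices and replaces $U$ by $-U(-\cdot)$. It preserves \eqref{eq:particles}, the relation $U'=-\kappa$ and the formula for $f'$ below. It therefore transfers our arguments from the left end of a piece to the right end.

For the \emph{pair} $(x_k,y_k)$, let $\delta_k = y_k-x_k$ and $c_k = (x_k+y_k)/2$, and let $I_k$ be the closed interval between $x_k$ and $y_k$. With $P(z) = \#\{k : x_k \le z\}$ and $N(z) = \#\{k : y_k \le z\}$, we have
\[
  f' = \mu(P-N) = \mu \sum_k \sign(\delta_k) \one_{I_k} \qquad \text{a.e.}
\]
A point that is not a breakpoint lies in $I_k$ exactly if $\min\{P,N\} < k \le \max\{P,N\}$, and all these $\delta_k$ have the same sign. In particular, $f$ is monotone on each $I_k$.

Both ends of this index range increase with $z$. Hence, for nondecreasing weights $\omega_k$, their mean over the range extends to a nondecreasing step function $\omega(z)$ with values in $[\omega_1,\omega_M]$. For Lipschitz $v$ it satisfies
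\begin{equation} \label{eq:weights}
  \mu \sum_k \omega_k [v(x_k) - v(y_k)] = -\int \omega f' v' \, dz.
\end{equation}

We say that \emph{gap $k$ is regular} if $I_k$ and $I_{k+1}$ lie in the same piece, $x_k<x_{k+1}$ and $y_k<y_{k+1}$. In that case, with $g$ evaluated on this piece, set
\[
  d_k := \frac{d}{dt} \log[(x_{k+1}-x_k)(y_{k+1}-y_k)], \qquad \Lambda_k := \mu\sum_{i \le k}\delta_i - g.
\]
If there is space between $I_k$ and $I_{k+1}$, then $\kappa = \Lambda_k$ there.

\begin{lemma} \label{lemma:gaps}
\begin{enumerate}
  \item If gap $k$ is regular, then $d_k \ge 0$.
  \item If gaps $k-1$ and $k$ are regular, then
  \begin{align*}
    \int_{I_k} |f'| &\le \mu|\delta_k| + d_{k-1}+d_k, &
    \sup_{I_k}|\kappa| &\le \max\{|\Lambda_{k-1}|,|\Lambda_k|\} + d_{k-1}+d_k.
  \end{align*}
  \item If $k<j$, gaps $k,\dots,j-1$ are regular and $I_k,\dots,I_j$ lie in an interval of length $l$, then
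  \[
    \Big(\mu\sum_{i=k}^j |\delta_i|\Big)^2 \le 64\, l\, \mu \sum_{i=k}^{j-1} d_i.
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
The definition of $f$ gives
\begin{align*}
  \Lambda_k - \kappa(z) &= \mu\sum_{i\le k}(y_i-z)_+ + \mu\sum_{i>k}(z-y_i)_+, & z &\in [x_k,x_{k+1}], \\
  \kappa(z) - \Lambda_k &= \mu\sum_{i\le k}(x_i-z)_+ + \mu\sum_{i>k}(z-x_i)_+, & z &\in [y_k,y_{k+1}].
\end{align*}
Since $U'=-\kappa$, the number $d_k$ is the mean of $\kappa$ over $[y_k,y_{k+1}]$ minus its mean over $[x_k,x_{k+1}]$. So it is the sum of the means of the two nonnegative right hand sides. This proves the first claim, and also
\begin{equation} \label{eq:overlap}
  \mu\sum_{i \le k}(y_i - x_{k+1})_+ \le d_k, \qquad \mu\sum_{i>k}(y_k-x_i)_+ \le d_k.
\end{equation}

For the second claim, assume $\delta_k \ge 0$ by symmetry. The two identities and \eqref{eq:overlap} give $0 \le \Lambda_{k-1}-\kappa(x_k) \le d_{k-1}$ and $0 \le \kappa(y_k)-\Lambda_k \le d_k$. The claim follows because $\kappa$ is monotone on $I_k$.

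For the third claim, consider only the pairs with $\delta_i>0$; the others are symmetric. Let $S$ be the sum of these $\delta_i$ and $A = \mu^{-1}\sum_{i=k}^{j-1} d_i$. For $i<j$, keeping only the term $(y_i-z)_+$ in the first identity yields
\[
  \frac{d_i}{\mu} \ge \frac{\delta_i^2}{2(\delta_i + x_{i+1}-x_i)}.
\]
For $i=j$, the term $(z-x_j)_+$ in the second identity gives the same bound with $d_{j-1}$ and $y_j-y_{j-1}$. By Cauchy--Schwarz, $S^2 \le 4A(S+2l)$. On the other hand, \eqref{eq:overlap} gives
\[
  S^2 \le l \int \Big(\sum_i \one_{I_i}\Big)^2 = l\Big(S + 2\sum_{i'<i}|I_{i'}\cap I_i|\Big) \le l(S+2A).
\]
Using the first bound if $S \le 2l$ and the second otherwise, we obtain $S^2 \le 16lA$.
\end{proof}

\subsection{A Priori Bounds}
\label{sec:apriori}

Suppose that the theorem fails, and let $T$ be the first time with $\rho(T)=1$. From now on all times are in $[0,T]$. We abbreviate
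\[
  \eta := \eps^{1/16}, \qquad \vartheta := \eps^{1/448}B,
\]
and take $\gamma$ small without further mention. Then $\mu$, $\eps$, $\eta$ and $\vartheta$ are small.

Since $\rho \le 1$, an interval of length $l$ in $\Omega$ meets $\lesssim (1+l)/\mu$ of the $I_k$. Hence $|f'| \lesssim 1$ on $\Omega$. Together with \eqref{eq:energy}, this gives
\begin{equation} \label{eq:basic}
  \|\kappa\|^2 + \int_0^T G\,dt \lesssim \eps^{5/2}, \qquad \|\kappa\|_\infty \lesssim \|\kappa\|^{2/3} \lesssim \eps^{5/6}.
\end{equation}
An interval of length $3$ in $\Omega$ contains at least $1/(2\mu)$ of the points $\bar x_k$, and $U(\bar x_k) = U(x_k)$. Using the mean value theorem for the second bound, we get
\begin{equation} \label{eq:anchor}
  \begin{aligned}
  \inf_I |U| &\lesssim G^{1/2} && \text{for intervals $I \subset \Omega$ of length } 3, \\
  \inf_I |\kappa| &\lesssim G^{1/2} && \text{for intervals $I$ of length $7$ in a piece}.
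  \end{aligned}
\end{equation}
If pairs $k$ and $k+1$ stay in one piece, at distance at least $\eta$ from its ends, during $[0,t]$, then the third assumption of the theorem gives
\begin{equation} \label{eq:budget}
  \int_0^t d_k \le B.
\end{equation}

In the following we place the left end of the piece under consideration at $0$. Every pair that meets $[3,10]$ has $z_k \in [2,11]$, and all pairs with $z_k \in [2,11]$ stay in $[1,12]$. Thus the third part of Lemma \ref{lemma:gaps}, \eqref{eq:anchor} and \eqref{eq:budget} imply
\begin{equation} \label{eq:bulk}
  \int_0^T H \, dt \lesssim B, \qquad H := \sup_{[3,10]} (\kappa^2+U^2).
\end{equation}

\subsection{Edges}
\label{sec:edges}

We first show that a jump is crossed in one direction only, and is straddled by many pairs, whenever the gradient is small.

\begin{lemma} \label{lemma:jump}
There is a constant $c_*>0$ with the following property. If $0$ is an interior edge with $J = g(0+)-g(0-)>0$ and $G \le c_*\eps^4$, then $U(0)<0$ and $\gtrsim \eps^{3/4}/\mu$ pairs satisfy $x_k \le 0 < y_k$.
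\end{lemma}

\begin{proof}
Inside a piece, $S := Uf' + \frac12\kappa^2$ is constant between breakpoints and jumps by $\pm\mu U$ at each of them. Its oscillation on $(0,7)$ is therefore $\lesssim G^{1/2}$. Moreover, $S = (U\kappa)' + \frac32\kappa^2$. We integrate this between points of $[0,3]$ and $[4,7]$ chosen by \eqref{eq:anchor}, and obtain $|S| \lesssim G^{1/2}+\eps^{5/2}$ on $(0,7)$. The same holds on $(-7,0)$. For small $c_*$, it follows that $|S| \le J^2/100$.

We have $\kappa(0+) \le -J/2$ or $\kappa(0-) \ge J/2$. The composition of the two symmetries exchanges these cases and preserves the claim, so assume the first. Suppose that $U(0) \ge 0$. On the largest interval $(0,u) \subset (0,7)$ where $\kappa < -J/4$, we have $U>0$ and $Uf' = S-\frac12\kappa^2<0$. Thus $\kappa$ decreases there, so that $u=7$ and $\|\kappa\|^2 \gtrsim \eps^2$. This contradicts \eqref{eq:basic}.

Hence $U(0)<0$, and $|U(0)|\, f'(0+) \ge J^2/8 - J^2/100$. By \eqref{eq:anchor}, $|U(0)| \lesssim G^{1/2}+\|\kappa\| \lesssim \eps^{5/4}$. Therefore $f'(0+) \gtrsim \eps^{3/4}$, which is the second claim.
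\end{proof}

\begin{lemma} \label{lemma:good}
There are $\lesssim \eps^{-2/3}$ disjoint intervals in $[0,T]$ on which $G \le c_*\eps^4$ and whose complement has measure $\lesssim \eps^{-3/2}$.
\end{lemma}

\begin{proof}
In the derivative of $G$, the time dependence of $U$ contributes $-2\|\partial_t \kappa\|^2 \le 0$. The motion of the breakpoints contributes at most $2\|\kappa\|_\infty G$. Thus $\dot G \le C\eps^{5/6}G$.

Divide $[0,T]$ into cells of length $\eps^{-5/6}$, the last one possibly shorter. If $G$ exceeds $c_*\eps^4$ in a cell other than the first, then its integral over the preceding cell is $\gtrsim \eps^{4-5/6}$. By \eqref{eq:basic}, this happens in $\lesssim \eps^{-2/3}$ cells. Remove these and the first cell.
\end{proof}

The boundary terms in the next section will be bounded by
\[
  R(z) := |U(z)|\big(|U(z)| + |\kappa(z)| + \beta(z)\big), \qquad
  \beta(z) := \mu\sum_{k:\, z\in I_k} (\max I_k - z).
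\]
The following lemma finds a position near the edge where they are small.

\begin{lemma} \label{lemma:cut}
There are $b \in [\eta,2\eta]$ and an index $j$ with $z_j \le \frac{1}{10}$ such that $b_-(t) := \max\{b, \min I_j(t)\}$ satisfies
\[
  \int_0^T R(b_-(t))\,dt \lesssim \eps^{1/64}B.
\]
For $k>j$, we have $\min I_k \le b_-$ only if $\min I_k \le b$.
\end{lemma}

\begin{proof}
\emph{Step 1: A weighted inequality.} Let $\phi \in C^2(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy
\[
  \psi := \phi'' = \min\{z\eta^{-3/2}, z^{-1/2}\} \qquad\text{on } (0,3].
\]
Continue it so that $\phi$ is constant on $[10,\infty)$ and $|\phi'|+|\psi|+|\psi'| \lesssim 1$ on $[3,10]$. Using $U'=-\kappa$ and $\kappa'=f'$, differentiation shows that $-f'(\phi'U)' = Y'-X$ on $(0,10)$, where
\begin{align*}
  Y &= \tfrac12\phi'\kappa^2 - \psi U\kappa - \frac{\psi}{2z}U^2, &
  X &= \tfrac32\psi\kappa^2 + \Big(\frac{\psi}{z}-\psi'\Big)U\kappa - \Big(\frac{\psi}{2z}\Big)'U^2.
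\end{align*}
On $(0,\eta)$, we have $X = \frac32\psi\kappa^2 \ge 0$ and
\[
  Y = \eta^{-3/2}\big(\tfrac14z^2\kappa^2 - zU\kappa - \tfrac12U^2\big) \ge -3\eta^{-3/2}U^2.
\]
On $(\eta,3)$, we have $\phi' \ge \frac12\eta^{1/2}$ and $\psi\le\eta^{-1/2}$. Hence $Y \ge \frac18\eta^{1/2}\kappa^2 - 3\eta^{-3/2}U^2$, and
\[
  X = z^{-1/2}\Big(\frac32\kappa^2 + \frac32\kappa\frac Uz + \frac34\frac{U^2}{z^2}\Big) \ge \frac14 z^{-1/2}\Big(\kappa^2+\frac{U^2}{z^2}\Big).
\]
On $(3,10)$, we have $|X|+|Y| \lesssim H$, and $Y(10)=0$.

Let $\chi$ be a nondecreasing step function that vanishes for $z<0$ and is $\lesssim 1$ on $[0,10]$. Integration by parts gives
\begin{equation} \label{eq:virial}
  -\int \chi f'(\phi'U)' \, dz \le -\frac18 Q_\chi + 3\eta^{-3/2}\int_{[0,3]}U^2\,d\chi + CH,
\end{equation}
where
\[
  Q_\chi := \int_\eta^3 \chi z^{-1/2}\Big(\kappa^2+\frac{U^2}{z^2}\Big)dz + \eta^{1/2}\int_{[\eta,3]}\kappa^2\,d\chi.
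\]
In the next two steps we prove
\begin{equation} \label{eq:Q}
  \int_0^T Q_\chi\,dt \lesssim B,
\end{equation}
with $\chi = \frac\mu2(P+N)\one_{z\ge0}$ if $0$ is an end of $\Omega$, and with $\chi=\one_{z \ge 0}$ if it is an interior edge.

\emph{Step 2: An end of $\Omega$.} Here $z_k = (k-\frac12)\mu$, and the weights $\omega_k=z_k$ have mean $\omega = \frac\mu2(P+N)$. By \eqref{eq:weights}, the left hand side of \eqref{eq:virial} is the time derivative of $\mu\sum_k z_k[\phi(x_k)+\phi(y_k)]$. This sum changes by $\lesssim 1$, since only terms with $z_k \le 11$ can vary. The measure $d\chi$ has mass $\mu/2$ at each projected breakpoint, so $\int U^2d\chi \le G$. Now \eqref{eq:Q} follows from \eqref{eq:basic} and \eqref{eq:bulk}.

\emph{Step 3: An interior edge.} By symmetry, let the jump be positive. The sum $\Phi := \mu\sum_k[\phi(x_k)+\phi(y_k)]$ satisfies $|\Phi(T)-\Phi(0)| \lesssim 1$ and $|\dot\Phi| \lesssim G^{1/2}$.

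Let $[t_1,t_2]$ be one of the intervals from Lemma \ref{lemma:good}. By Lemma \ref{lemma:jump}, during this interval the $x_k$ cross $0$ only to the left and the $y_k$ only to the right. Hence $p := P(0)$ is nondecreasing, and the pairs with $x_k \le 0<y_k$ at time $t_1$ keep this property. Let $i$ range over the lower half of their indices. There are $\gtrsim \eps^{3/4}/\mu$ such $i$, and $\mu(p-i) \gtrsim \eps^{3/4}$. Moreover,
\[
  \mu(p-i)\,y_i \le \mu\sum_{k\le p}(y_k)_+ \le f(y_p)-f(0) \le 2\|\kappa\|_\infty \lesssim \eps^{5/6}.
\]
Thus $0<y_i \lesssim \eps^{1/12}$, and in particular $y_i<\eta$. The function
\[
  \Psi_i := \mu\sum_{k\le p}\phi(\min\{y_k,y_i\})
\]
satisfies $0 \le \Psi_i \lesssim \eps^{5/6}$ and jumps upward when $p$ increases. Between these finitely many times, with $v=\phi'U$,
\[
  \frac{d}{dt}(\Phi-\Psi_i) = \mu\sum_{k>p}v(x_k) - \mu\sum_{k>i}v(y_k) + \mu(p-i)v(y_i) = -\int\chi_i f'v' \, dz.
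\]
Here $\chi_i = 0$ for $z<0$, $\chi_i = (P-p)/(P-N)$ on $(0,y_i)$ and $\chi_i=1$ for $z \ge y_i$.

On $(0,y_i)$ we have $N<i<p\le P$. Therefore $\chi_i$ is nondecreasing, $\chi_i(0+)=0$, and each breakpoint in $(0,y_i)$ increases it by at most $1/(p-i)$. It follows that
\[
  \int U^2\,d\chi_i \le U(y_i)^2 + \frac{G}{\mu(p-i)},
\]
and the mean of this over $i$ is $\lesssim \eps^{-3/4}G$. Since $Q_{\chi_i} = Q_\chi$, inequality \eqref{eq:virial} yields
\[
  \frac18\int_{t_1}^{t_2}Q_\chi\,dt \le \Phi(t_1)-\Phi(t_2) + C\eps^{5/6} + C\int_{t_1}^{t_2}\big(\eta^{-3/2}\eps^{-3/4}G + H\big)\,dt.
\]

We sum over the $\lesssim\eps^{-2/3}$ intervals. On their complement, the integral of $|\dot\Phi|$ is $\lesssim(\eps^{-3/2}\eps^{5/2})^{1/2} \le 1$. Hence the sum of the right hand sides is $\lesssim B$. Finally, \eqref{eq:anchor} gives $Q_\chi \lesssim \eta^{-3/2}(G+\|\kappa\|^2)$, whose integral over the complement is $\lesssim \eta^{-3/2}\eps \le 1$. This proves \eqref{eq:Q}.

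\emph{Step 4: The choice of $j$.} At an interior edge take $j=1$, so that $b_-=b$.

At an end of $\Omega$, consider the indices with $z_j\in[\frac1{20},\frac1{10}]$. By the third assumption, $x_j<x_{j+1}$ and $y_j<y_{j+1}$ at all times, which gives the last claim of the lemma. It also shows that only pairs $k \le j$ contain $\min I_j$. Hence, if $\min I_j \ge \eta$, we have $\beta(\min I_j) \le |\kappa(y_j)-\kappa(x_j)|$. By Cauchy--Schwarz, \eqref{eq:basic} and the second term of $Q_\chi$, the mean over $j$ of
\[
  \int_0^T R(\min I_j)\one_{\min I_j\ge\eta}\,dt
\]
is $\lesssim \eps^{5/2} + (\eps^{5/2}\eta^{-1/2}B)^{1/2} \lesssim \eps B$. Fix a $j$ that is no worse than the mean.

\emph{Step 5: The choice of $b$.} Let $b \in [\eta,2\eta]$ with $\beta(b)>0$, and let $u \le 3$ be the largest endpoint of a pair that contains $b$. On $[b,u]$ we have
\[
  |\kappa(z)-\kappa(b)| \ge \mu\sum_{k:\,b\in I_k}(\min\{z,\max I_k\}-b).
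\]
The right hand side is concave and grows from $0$ to $\beta(b)$. Thus $\beta(b)$ is at most $2|\kappa(b)|$ plus twice the mean of $|\kappa|$ over $[b,u]$.

If $\min I_j \le b$, then $\chi \ge \frac1{40}$ on $[b,3]$ for both types of edge. That mean is then bounded by a multiple of the maximal function of $\chi^{1/2}\kappa\one_{[\eta,3]}$ at $b$. By Theorem \ref{th:maximal}, this maximal function has $L_2$ norm $\lesssim Q_\chi^{1/2}$. Since $\int_\eta^{2\eta}\chi U^2 \lesssim \eta^{5/2}Q_\chi$, we obtain
\[
  \frac1\eta\int_\eta^{2\eta}R(b)\one_{\min I_j\le b}\,db \lesssim \eta^{1/4}Q_\chi = \eps^{1/64}Q_\chi.
\]
Integrate in time, use \eqref{eq:Q}, and fix a $b$ that is no worse than the mean.
\end{proof}

\subsection{Motion of the Pairs}
\label{sec:motion}

By reflection, Lemma \ref{lemma:cut} also provides a point $b_+(t)$ near the right end of the piece. Both points are Lipschitz in time with $|\dot b_\pm| \le |U(b_\pm)|$. We write $R_-=R(b_-)$, and $R_+$ for its mirror image.

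Let a hat denote the projection onto $[b_-,b_+]$. A \emph{component} is a connected component of the union of the open intervals between $\hat x_k$ and $\hat y_k$. On each component $f'$ has one sign.

Let $\tilde U$ be the linear interpolant of $U$ on each component and equal to $U$ elsewhere. Put $w=U-\tilde U$ and $\tilde\kappa=-\tilde U'$. Then $\tilde\kappa$ is the mean of $\kappa$ on each component and equals $\kappa$ elsewhere. On a component we have $w''=-f'$, so $w$ has the sign of $f'$ and $|w|$ is concave. Define
\[
  F := 2\int_{b_-}^{b_+}\tilde\kappa^2\,dz + \mu\sum_k|\hat y_k-\hat x_k|\big(|w(\hat x_k)|+|w(\hat y_k)|\big).
\]

\begin{lemma} \label{lemma:F}
We have $\int_0^T F\,dt \lesssim \eps^{1/64}B$.
\end{lemma}

\begin{proof}
Let $W=\frac\mu2\sum_k(\hat y_k-\hat x_k)^2$. The projected breakpoints satisfy \eqref{eq:particles} unless they equal $b_\pm$, in which case the error is at most $2|U(b_\pm)|$. Therefore
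\[
  \dot W \le -\mu\sum_k(\hat y_k-\hat x_k)\big(U(\hat x_k)+U(\hat y_k)\big) + 2(R_-+R_+).
\]
Insert $U=\tilde U+w$. The terms with $w$ give the second part of $F$. For $\tilde U$ the trapezoidal rule is exact, so the terms with $\tilde U$ give
\[
  2\int_{b_-}^{b_+}\tilde U\kappa' \, dz = 2\big[U\kappa\big]_{b_-}^{b_+} + 2\int_{b_-}^{b_+}\tilde\kappa^2 \, dz.
\]
Thus $\dot W + F \le 4(R_-+R_+)$. The claim follows from $W\ge0$, $W(0)\lesssim\eps^{3/2}$ and Lemma \ref{lemma:cut}.
\end{proof}

Pair $k$ is \emph{intact} at time $t$ if $I_k\subset(b_-,b_+)$ during all of $[0,t]$. The intact pairs have consecutive indices. They include all pairs with $z_k$ in the piece at distance at least $3$ from its ends.

Fix an interval $Z$ of length $20$ in the closure of the piece. Let $k_1(t),\dots,k_2(t)$ be the intact pairs with $z_k\in Z$, and call those with $k_1<k<k_2$ \emph{inner}.

\begin{lemma} \label{lemma:motion}
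We have
\[
  \int_0^T\mu\sum_{k_1<k<k_2}|\dot c_k|\,dt \lesssim \vartheta.
\]
If $Z=[0,20]$, then also $\int_0^T\mu\sum_{k_1\le k\le k_2}\big|\frac{d}{dt}\delta_k^2\big|\,dt\lesssim\vartheta$.
\end{lemma}

\begin{proof}
Set
\[
  E=\mu\sum_{k_1\le k<k_2}d_k, \qquad V=\mu\sum_{k_1\le k\le k_2}|\delta_k|, \qquad \Lambda=\max_{k_1\le k<k_2}|\Lambda_k|.
\]
Then $\int_0^TE\,dt\lesssim B$ by \eqref{eq:budget}, and $V\lesssim E^{1/2}$ by Lemma \ref{lemma:gaps}. The interval $Z^\circ=(\max I_{k_1},\min I_{k_2})$ has length at least $10$ and meets only inner pairs. So \eqref{eq:anchor} gives $\Lambda\lesssim V+G^{1/2}$. For inner pairs, Lemma \ref{lemma:gaps} also gives
\begin{equation} \label{eq:speed}
  2|\dot c_k| = \Big|\int_{I_k}\kappa\Big| \le |\delta_k|(\Lambda+d_{k-1}+d_k).
\end{equation}
With $\tau=\eps^{1/448}$, we show that at every time
\begin{equation} \label{eq:interpolation}
  \mu\sum_{k_1<k<k_2}|\dot c_k| \lesssim \tau(E+G)+\tau^{-6}F.
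\end{equation}
Since $\eps^{1/64}=\tau^7$, the first claim then follows from Lemma \ref{lemma:F}.

\emph{Case 1: $V\le\tau^2\mu$.} The pairs $k_1,\dots,k_2$ have total length at most $\tau^2$. We claim that
\[
  \Lambda\lesssim\tau E^{1/2}+\tau^{-1}F^{1/2}.
\]
Together with \eqref{eq:speed}, this implies \eqref{eq:interpolation}.

Let $k_1 \le k<k_2$. If the space between $I_k$ and $I_{k+1}$ has length at least $\tau^2$, then $\tau^2\Lambda_k^2\le F$, because $\tilde\kappa=\Lambda_k$ there. Otherwise, take a subinterval of $Z^\circ$ of length $2\tau^2$ within distance $3\tau^2$ of $I_k$. At least half of it is not covered by any pair. So it contains a point between some $I_i$ and $I_{i+1}$ with $\tau^2\Lambda_i^2\le F$.

If $i>k$, the pairs $k,\dots,i$ lie in an interval of length $\lesssim\tau^2$. If $i<k$, the pairs $i+1,\dots,k+1$ do. In both cases, Lemma \ref{lemma:gaps} gives $|\Lambda_k-\Lambda_i|\lesssim\tau E^{1/2}$, which proves the claim.

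\emph{Case 2: $V>\tau^2\mu$.} Let $\nu=\mu\sum_{k_1<k<k_2}\one_{I_k}$, so that $\nu\le|f'|$. By Lemma \ref{lemma:gaps},
\[
  \|\nu\|^2\le\mu\sum_{k_1<k<k_2}\int_{I_k}|f'| \le \mu V+2E\lesssim\tau^{-2}E.
\]
Pairs with $\delta_k=0$ have $\dot c_k=0$. Any other inner pair lies in the closure of a component $(u_1,u_2)$, and
\[
  2\dot c_k=\delta_k\tilde\kappa+w(x_k)-w(y_k).
\]
The first terms contribute at most $\int\nu|\tilde\kappa|\lesssim\tau^{-1}(EF)^{1/2}\lesssim \tau E+\tau^{-3}F$.

Call the points of $[u_1,u_2]$ within distance $\tau^6$ of $u_1$ or $u_2$ its \emph{margin}. Concavity of $|w|$ gives, for $u_1\le x<y\le u_2$,
\[
  |w(y)|-|w(x)|\le\frac{y-x}{y-u_1}|w(y)|, \qquad |w(x)|-|w(y)|\le\frac{y-x}{u_2-x}|w(x)|.
\]
So the $w$ terms of the pairs not contained in a margin contribute at most $\tau^{-6}F$.

It remains to treat the pairs contained in a margin. If their component $\mathcal C$ is formed by inner pairs only, then $|\mathcal C|\le22$ and $|w'|=|\kappa-\tilde\kappa|\le\int_{\mathcal C}\nu$ on $\mathcal C$. The $w$ terms of these pairs contribute at most
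\[
  \sum_{\mathcal C}\int_{\mathcal C}\nu\int_{\text{margin of }\mathcal C}\nu\lesssim\tau^3\|\nu\|^2\lesssim\tau E.
\]
Since the pairs are ordered, at most two components involve both inner and other pairs. In their margins we use \eqref{eq:speed} instead, and obtain a contribution $\lesssim\tau^3\Lambda\|\nu\|+\tau^6E\lesssim\tau(E+G)$. This proves \eqref{eq:interpolation}.

For the second claim, note that $|\tilde U|\lesssim|U(b_-)|+F^{1/2}$ on the pairs in question. Since $\dot\delta_k=-U(x_k)-U(y_k)$, the integrand is $\lesssim F+E^{1/2}(R_-+F)^{1/2}$. Its integral is $\lesssim\eps^{1/128}B\le\vartheta$.
\end{proof}

\subsection{Absorption at the Edges}
\label{sec:absorption}

Lemma \ref{lemma:motion} does not control the center of the first intact pair. The next lemma shows that an edge still cannot absorb the pairs one by one.

\begin{lemma} \label{lemma:absorption}
Every pair with $z_k$ in the piece at distance at least $\frac14$ from its ends is intact at time $T$.
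\end{lemma}

\begin{proof}
Suppose not. By reflection and Lemma \ref{lemma:cut}, we may assume that a pair with $z_k\ge\frac14$ reaches the point $b$. Since the pairs are ordered, every pair with $z_k\in[\frac16,\frac14]$ then reaches $b$, for the first time at some $t_k\le T$. It is intact before $t_k$, and $t_{k-1}\le t_k$.

We apply Lemma \ref{lemma:motion} with $Z=[0,20]$. For $z_k\in[\frac15,\frac14]$, pair $k$ is inner before $t_{k-1}$. Together with Lemmas \ref{lemma:cut} and \ref{lemma:F}, we see that the sum of
\[
  \mu\int_0^{t_{k-1}}|\dot c_k|\,dt+\mu\sup_{t\le t_{k-1}}\delta_{k-1}^2+\mu\sup_{t\le t_k}\delta_k^2+\int_{t_{k-1}}^{t_k}(F+R_-)\,dt
\]
over these $\gtrsim1/\mu$ indices is $\lesssim\vartheta$. Fix a $k$ for which this expression is $\lesssim\mu\vartheta$. Then $|\delta_k|\lesssim\vartheta^{1/2}$ up to time $t_k$, and at time $t_{k-1}$ we have
\begin{equation} \label{eq:start}
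  \max I_{k-1}<\tfrac1{60}, \qquad \min I_k>\tfrac16.
\end{equation}

Let $t'\in(t_{k-1},t_k]$ be the first later time at which $\max I_{k-1}=\frac1{20}$ or $\min I_k=\frac1{10}$. During $[t_{k-1},t']$, no pair meets $(\frac1{20},\frac1{10})$, and $b_-\le\frac1{20}$. On this empty interval $\kappa=\tilde\kappa$ has a constant value $\kappa_0(t)$, so that $\kappa_0^2\lesssim F$.

We use the following consequence of \eqref{eq:weights}. If $[u_1,u_2]$ lies in the piece, $\pi$ is the projection onto it and the weights $\omega_i$ are nondecreasing, then
\begin{equation} \label{eq:contraction}
  \mu\sum_i\omega_i[U(\pi x_i)-U(\pi y_i)]=\int_{u_1}^{u_2}\omega\kappa\kappa'\,dz\le\tfrac12\big[\omega\kappa^2\big]_{u_1}^{u_2}.
\end{equation}

For the pairs on the right, take $[u_1,u_2]=[\frac1{10},3]$, with $\omega_i=-1$ if $c_i<\frac16$ and $\omega_i=0$ otherwise. Then \eqref{eq:contraction} gives
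\[
  \frac{d}{dt}\,\mu\sum_{i\ge k}\big(\tfrac16-c_i\big)_+\le\tfrac14\kappa_0^2\lesssim F.
\]

For the pairs on the left, take $[u_1,u_2]=[b,\frac1{20}]$ and $c_i'=(\pi x_i+\pi y_i)/2$. Let $\omega_i=1$ if $i\ge j$ and $c_i'>\frac1{60}$, and $\omega_i=0$ otherwise. A breakpoint that is projected to $b$ has velocity $0$ instead of $\pm U(b)$. If its pair has $\omega_i=1$, then $b_-=b$, and the pair contributes at least $\mu/60$ to $\beta(b)$. Hence
\[
  \frac{d}{dt}\,\mu\sum_{j\le i<k}\big(c_i'-\tfrac1{60}\big)_+\le\tfrac14\kappa_0^2+30R_-\lesssim F+R_-.
\]

Both sums vanish at time $t_{k-1}$, by \eqref{eq:start}. By the choice of $k$, they are $\lesssim\mu\vartheta$ at time $t'$. Keeping only the terms $i=k$ and $i=k-1$, we find at this time
\[
  \min I_k\ge\tfrac16-C\vartheta^{1/2}>\tfrac1{10}, \qquad \max I_{k-1}\le2c_{k-1}'\le\tfrac1{30}+C\vartheta<\tfrac1{20}.
\]
This contradicts the definition of $t'$.
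\end{proof}

\subsection{Proof of the Theorem}
\label{sec:combine}

\begin{proof}[Proof of Theorem \ref{th:abstract}]
Let $Z'\subset\Omega$ be an interval of length $0.1$ at distance at least $0.3$ from all edges. Choose $Z$ to contain its $0.3$-neighborhood. By Lemma \ref{lemma:absorption}, the $\gtrsim1/\mu$ pairs with $z_k\in Z'$ are inner at all times. By Lemma \ref{lemma:motion}, all but $C\vartheta/\mu$ of them satisfy $|c_k(T)-z_k|\le0.01$.

Next, divide the line into cells of length $0.005$. A pair with $z_k \in Z'$ and $|\delta_k(T)|>0.01$ covers one of a bounded number of cells in the piece. If $q$ pairs cover a cell, then $\kappa$ changes by at least $0.005\mu q$ across it. By \eqref{eq:basic}, there are only $\lesssim\eps^{5/6}/\mu$ such pairs. Hence some pair with $z_k\in Z'$ has both breakpoints within $0.02$ of $z_k$ at time $T$.

Every interval of length $0.8$ in $\Omega$ contains an interval $Z'$ as above. So on each side of any grid point, within distance $0.8$, there is either the grid point of such a pair or an end of $\Omega$. Since the breakpoints of each sign are ordered, we obtain $\rho(T)\le0.82$. This contradicts $\rho(T)=1$.
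\end{proof}

\section{Proof of Theorem \ref{th:short}}
\label{sec:proof-main}

We prove the result for a range of output scalings. Theorem \ref{th:short} is the case $\alpha=1/2$.

\begin{theorem} \label{th:full}
Let $\frac13<\alpha<1$, use $\lambda=m^{-\alpha}$ in \eqref{eq:nn}, and set $\ell=(\lambda m)^{-1/2}$. Let $g$ be a jump function and $m$ be sufficiently large. With probability at least $1-3m^{-2}$:
\begin{enumerate}
  \item The best error is $\inf_\theta\|f_\theta-g\|\sim\ell$.
  \item For all $t\ge1/\lambda$, we have $\|\kappa(t)\|\lesssim\ell^{1/2}$ and $\|\bar\theta(t)-\theta(0)\|_\infty\gtrsim\ell$.
  \item For all $t\ge0$, we have $\|\kappa(t)\|\gtrsim\ell^{1/2}(\log m)^{-112}$ and $\|\bar\theta(t)-\theta(0)\|_\infty\lesssim\ell(\log m)^{224}$.
\end{enumerate}
\end{theorem}

The restrictions on $\alpha$ ensure that $1/\ell$ and $m\ell^3$ are positive powers of $m$.

\subsection{The Initial Value}

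Let $m_\pm$ be the number of signs $a_r=\pm1$ and $M=\max\{m_+,m_-\}$. We add $|m_+-m_-|$ dummy neurons with the less frequent sign and bias $1$. They vanish on $[-1,1]$ and do not move, so the flow is unchanged. Sort the biases with positive sign as $x_1\le\dots\le x_M$ and the others as $y_1\le\dots\le y_M$. Let $\zeta_k=-1+(2k-1)/M$.

\begin{lemma} \label{lemma:init}
With probability at least $1-3m^{-2}$, any two of the original biases have initial distance at least $m^{-4}$, and
\[
  |m_\pm-m/2|\lesssim\sqrt{m\log m}, \qquad \max_k \big(|x_k(0)-\zeta_k|+|y_k(0)-\zeta_k|\big)\lesssim\sqrt{\log m/m}.
\]
\end{lemma}

\begin{proof}
By a union bound, the first claim fails with probability at most $m^{-2}$. The variables $\theta_r(0)+a_r$ are independent and uniform on $[-2,2]$. By Theorem \ref{th:dkw}, with probability at least $1-2m^{-2}$, the number of original biases of either sign in $[-1,x]$ differs from $m(x+1)/4$ by at most $2\sqrt{m\log m}$, for all $x \in [-1,1]$. This gives the remaining claims.
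\end{proof}

From now on we assume this event.

\subsection{The Initial Phase}

Write $g=\sum_{i=0}^{n-1}J_i\one_{x>\xi_i}$ with $\xi_0=-1$. If we place $q$ pairs at
\begin{equation} \label{eq:ramp}
  x_k=\xi_i, \qquad y_k=\xi_i+\frac{J_i}{\lambda q},
\end{equation}
they form a ramp that equals $J_i\one_{x>\xi_i}$ outside an interval of length $|J_i|/(\lambda q)$. Doing so for every $i$ approximates $g$ with squared error $\lesssim1/(\lambda q)$.

\begin{lemma} \label{lemma:initial-phase}
There is a time $t_0\le1/\lambda$ with $\|\kappa(t_0)\|^2\lesssim\ell$ such that for all $t\le t_0$
\[
  \sum_k\big[(x_k-\zeta_k)^2+(y_k-\zeta_k)^2\big]\lesssim m\ell^3, \qquad \max_k\big(|\bar x_k-\zeta_k|+|\bar y_k-\zeta_k|\big)\lesssim\ell.
\]
\end{lemma}

\begin{proof}
We define comparison biases $\theta^*$, including the dummy neurons. For each $i$, place the first $q=\lceil m\ell\rceil$ pairs with $\zeta_k\ge\xi_i$ as in \eqref{eq:ramp}. Place both biases of every other pair at $\zeta_k$. Then
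\[
  \|f_{\theta^*}-g\|^2\lesssim\ell, \qquad |\theta^*-\theta(0)|^2\lesssim m\ell^3+\log m\lesssim m\ell^3,
\]
and every interval of length $\ell$ contains $\lesssim m\ell$ of the $\theta^*_r$.

Put $u=|\theta-\theta^*|^2/(m\ell^3)$. The Taylor remainder $\mathcal R=f_{\theta^*}-f_\theta-Df_\theta(\theta^*-\theta)$ satisfies
\[
  |\mathcal R(x)|\le\lambda\sum_r|x-\theta_r^*|\,\one_{|x-\theta^*_r|\le|\theta_r-\theta_r^*|}.
\]
Since $\lambda m\ell^2=1$, this gives $\|\mathcal R\|_{L_1}\le\ell u$. There are $\lesssim m\ell$ terms with $|x-\theta_r^*|\le\ell$, and every other term is at most $|\theta_r-\theta_r^*|^2/\ell$. Hence $\|\mathcal R\|_\infty\lesssim1+u$ and $\|\mathcal R\|^2\lesssim\ell(1+u)^2$. Along the flow,
\begin{align*}
  m\ell^3\dot u
  &=-2\langle\kappa,Df_\theta(\theta-\theta^*)\rangle
  =-2\|\kappa\|^2+2\langle\kappa,f_{\theta^*}-g-\mathcal R\rangle \\
  &\le-\|\kappa\|^2+C\ell(1+u)^2.
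\end{align*}
As $m\ell^3=\ell/\lambda$, we get $\dot u\le C\lambda(1+u)^2$. Thus $u\lesssim1$ up to time $t_0=c/\lambda$, for a small constant $c\le1$. Since the loss decreases, integration gives $t_0\|\kappa(t_0)\|^2\lesssim\ell/\lambda$. This proves the first two bounds.

If $|\bar x_k-\zeta_k|=d$, then by the ordering $\gtrsim md$ indices satisfy $|x_i-\zeta_i|\ge d/2$. Hence $md^3\lesssim m\ell^3$. The same argument applies to the $y_k$.
\end{proof}

\subsection{Proof of the Theorem}

\begin{proof}[Proof of Theorem \ref{th:full}]
\emph{Best error.} Every network has $|f_\theta'|\le\lambda m=\ell^{-2}$, so Lemma \ref{lemma:lipschitz} gives the lower bound. For the upper bound, use \eqref{eq:ramp} with $q=\lfloor\min\{m_+,m_-\}/n\rfloor$ pairs of original neurons for each $i$, and set all other biases to $1$.

\emph{Second claim.} The error bound follows from Lemma \ref{lemma:initial-phase}, since the loss decreases. If all projected biases are within $d$ of their grid points $\zeta_k$, then
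\begin{equation} \label{eq:slope}
  |f_\theta'|\lesssim\lambda(1+md) \qquad\text{on } [-1,1].
\end{equation}
By Lemma \ref{lemma:lipschitz}, the error bound forces $\|f_\theta'\|_\infty\gtrsim1/\ell$, and thus $d\gtrsim\ell$. The initial distance to the grid is $\lesssim\sqrt{\log m/m}$, which is much smaller than $\ell$.

\emph{Third claim.} Let $B=9\log m$ and $\eps=(\gamma/B)^{448}$, with $\gamma$ fixed below. Set
\[
  h=\ell\eps^{-1/2}, \qquad \mu=\frac{2}{Mh}, \qquad A=\frac{\lambda h}{\mu}=\frac{M}{2m\eps}.
\]
Divide all positions by $h$, divide the values of $f_\theta$ and $g$ by $A$, and use the time $\lambda A(t-t_0)$. This turns \eqref{eq:flow} into \eqref{eq:particles} on $\Omega=[-1/h,1/h]$, with $z_k=\zeta_k/h$. We verify the assumptions of Theorem \ref{th:abstract} for large $m$.
\begin{enumerate}
  \item The pieces have length $\gtrsim1/h\to\infty$, and the jumps have size $\gtrsim 1/A \sim \eps$. Also $\mu\le\eps$.
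  \item By Lemma \ref{lemma:initial-phase}, the three quantities are bounded by multiples of
  \[
    \frac{\ell}{A^2h}\sim\eps^{5/2}, \qquad \frac\ell h=\eps^{1/2}, \qquad \frac{\mu m\ell^3}{h^2}\sim\eps^{3/2}.
  \]
  \item During $[0,t_0]$, the rescaled projected breakpoints move by $\lesssim\eps^{1/2}$, which is much less than $\eps^{1/16}$. So the four breakpoints in this assumption have been inside their piece since $t=0$, and none is a dummy. By Lemmas \ref{lemma:gaps} and \ref{lemma:init}, their gap product is at least $m^{-8}h^{-2}\ge e^{-B}|\Omega|^2$.
\end{enumerate}
The constants in the first two items do not depend on $\gamma$. They determine $\Gamma$, and we take the corresponding $\gamma$ from Theorem \ref{th:abstract}.

That theorem, together with Lemma \ref{lemma:initial-phase} for $t\le t_0$, shows that the projected biases stay within $h\sim\ell(\log m)^{224}$ of their grid points at all times. This is the bound on the displacement. By \eqref{eq:slope}, we have $|f'_{\theta(t)}|\lesssim\ell^{-1}(\log m)^{224}$. Lemma \ref{lemma:lipschitz} then gives $\|\kappa(t)\|^2\gtrsim\ell(\log m)^{-224}$.
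\end{proof}

\section{Auxiliary Results}
\label{sec:auxiliary}

\begin{theorem}[Dvoretzky--Kiefer--Wolfowitz, \cite{Massart}] \label{th:dkw}
Let $F_m$ be the empirical distribution function of $m$ independent samples with continuous distribution function $F_\infty$. Then $\Pr[\|F_m-F_\infty\|_\infty>s]\le2e^{-2ms^2}$ for all $s>0$.
\end{theorem}

\begin{theorem}[Hardy--Littlewood, {\cite[Chapter I]{Stein}}] \label{th:maximal}
For $v\in L_2(\mathbb R)$, the maximal function $v^*(z)=\sup_{r>0}\frac1{2r}\int_{z-r}^{z+r}|v|$ satisfies $\|v^*\|\le C\|v\|$ with an absolute constant $C$.
\end{theorem}

\begin{lemma} \label{lemma:lipschitz}
If $g$ is a jump function and $f$ is $K$-Lipschitz on $[-1,1]$, then $\|f-g\|^2\gtrsim\min\{1,1/K\}$.
\end{lemma}

\begin{proof}
At a jump of height $J$, one of the one-sided limits of $|f-g|$ is at least $|J|/2$. On that side, $|f-g|\ge|J|/4$ holds up to distance $|J|/(4K)$, or up to the end of the piece.
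\end{proof}

\end{document}
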